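\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rdata}{\mathcal{R}^{\mathrm{data}}_{n,u}}
\newcommand{\Rdes}{\mathcal{R}^{\mathrm{des}}_{n}}

\title{The sample size of reverse importance sampling\\ for Sobol' indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reverse importance sampling recomputes Sobol' indices under new input distributions without new model runs.
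We determine the exponential order of the number of runs required when all $k$ marginals are perturbed and the error is averaged over an arbitrary family of scenarios.
Non-negative weights must pay the Kullback--Leibler divergence of the scenarios, whereas the minimax cost is governed by a form of common information, which can be far smaller.
We prove this for given data, and for the joint estimation of all $2^k$ indices of a bounded measurable model, where a design centred on the average scenario is optimal among all sequential designs.
For marginals taken from a finite list, we obtain the exact worst-case exponent as a function of the number of scenarios.
\end{abstract}

\section{Introduction}

Sobol' indices \cite{Sobol} divide the variance of a model output $Y$ among the inputs $\X=(X_1,\dots,X_k)$. They depend on the distribution of $\X$, which is seldom known precisely, so one would like to know them under many alternative distributions $p_\theta$. We call these \emph{scenarios}. Running the model again for each scenario is too expensive. Reverse importance sampling \cite{BeckmanMcKay,Lemaitre} instead reweights one sample drawn under a reference distribution $p$.

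Boucharif, Morio and Rochet \cite{BMR} showed how to do this for the conditional second moment $\eta_u$ behind a Sobol' index, using the rank estimator of \cite{GGKL}. They distinguish perturbations of one marginal from global perturbations of all of them, and their experiments treat the first kind. They also ask for one sampling distribution that serves all the indices. Global perturbations meet a well-known obstacle. Importance sampling needs about $\exp\KL(p_\theta\|p)$ points \cite{ChatterjeeDiaconis}, and this divergence is proportional to $k$.

In this work we ask how much of that cost belongs to the problem and how much to the method. The scenario $\theta$ follows an arbitrary known distribution and is disclosed after the runs. There is an elementary obstruction. Suppose that the input space can be cut into cells, too small to be visited reliably by $n$ runs, such that a typical scenario gives substantial mass to one cell. The model can then hide its behaviour in the unvisited cells. We prove that, on the exponential scale, \emph{this is the only obstruction}.

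\begin{itemize}
\item If no such partition exists for $N$ runs, then $N^{1+\gamma}$ runs and suitable signed weights suffice, for any fixed $\gamma>0$ (Theorem~\ref{thm:weights}). This determines the sample size exponent for indices of fixed order from given data (Theorem~\ref{thm:data}).
\item When the runs can be chosen, the same principle gives the exponent for all $2^k$ indices together, with no regularity assumption. A non-adaptive design attains it, and no sequential design does better even for one first-order index (Theorem~\ref{thm:design}).
\item When the marginals come from a finite list, the largest exponent over all sets of at least $e^{kh}$ scenarios is given by a variational formula that does not involve $k$ (Theorem~\ref{thm:curve}). For chosen runs it decreases from a Shannon capacity to zero as $h$ grows.
\item In that setting, no reweighting with non-negative coefficients, including the reweighted rank estimator, improves on the Kullback--Leibler exponent (Proposition~\ref{prop:positive}).
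\end{itemize}

Two lines of earlier work are close to ours. The first optimises a sampling density or an allocation for several expectations within the class of likelihood ratio estimators, possibly with control variates \cite{DBM,FengSong,BehMorio}. Our lower bounds concern all estimators. The second uses low-order expansions in $\theta$. Wei et al.\ \cite{Wei} use them to propagate imprecise probabilities. Huang, Chen and Preskill \cite{HCP} and Chen et al.\ \cite{Chen}, motivated by quantum learning, prove that they predict expectations from polynomially many samples when the coordinates of $\theta$ are independent. Chen et al.\ also exhibit a dependent distribution for which learning is exponentially hard, and leave the intermediate cases open. The gain for expectations under independent perturbations is therefore essentially known. To our knowledge, the characterisation for arbitrary scenario distributions, its extension to Sobol' indices of every order, and the explicit exponents are new.

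Our proofs borrow from other fields. The passage from the expansion of small sets to a bound on the number of large eigenvalues is due to Arora, Barak and Steurer \cite{ABS}, and we derive it in the style of \cite{GMT}. The agreement of correlated observations is the subject of common information theory \cite{GacsKorner,BogdanovMossel}. We also use approximate inclusion--exclusion \cite{KLS}, which has served a related purpose in junta testing \cite{NadimpalliPatel}, and the change of measure method of \cite{TyagiWatanabe}.

Section 2 fixes the notation, Section 3 contains the results, Section 4 treats an example with Beta marginals, and Section 5 discusses the limits of the analysis. The remaining proofs are in the appendices.

\section{Main notation}

\subsubsection*{Sobol' indices under a scenario}

Let $Y=f(\X,\mathbf W)$, where $f$ is measurable and $|f|\le1$. The noise $\mathbf W$ has a fixed atomless law and is drawn independently at each run. We write $F(\x)=\E[Y\mid\X=\x]$. The inputs are standardised so that the reference density $p$ is uniform on $[0,1]^k$. A scenario is a product density
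\[
p_\theta(\x)=\prod_{j=1}^k p_{\theta,j}(x_j),\qquad p_{\theta,j}\le\kappa,
\]
measurable in $(\theta,\x)$, where $\kappa$ is a constant. The parameter $\theta$ has a known distribution $\pi$, on which nothing is assumed. The average scenario is $\bar p=\int p_\theta\,\pi(d\theta)$.

Expectations under $p_\theta$ are denoted by $\E_\theta$. For $u\subseteq\{1,\dots,k\}$ with complement $-u$, put $m_\theta(\x_u)=\E_\theta[Y\mid\X_u=\x_u]$ and
\[
\eta_u(\theta)=\E_\theta[m_\theta^2(\X_u)],\qquad V(\theta)=\Var_\theta(Y),\qquad
S_u(\theta)=\frac{\eta_u(\theta)-(\E_\theta Y)^2}{V(\theta)},
\]
with $S_u=0$ if $V=0$.

\subsubsection*{Two sampling schemes}

The scenario $\theta\sim\pi$ is independent of the $n$ runs. An estimator is a function of the runs and of $\theta$.

In the \emph{given-data} scheme, the inputs are i.i.d.\ with density $p$, the set $u$ is fixed with $1\le|u|=d<k$, and
\[
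\Rdata=\inf_{\widehat S_u}\ \sup_f\ \E\Big[V(\theta)^2\big(\widehat S_u(\theta)-S_u(\theta)\big)^2\Big].
\]
The supremum is over models for which $F$ is $1$-Lipschitz in $\x_u$ for the maximum norm. The dependence on $\x_{-u}$ is arbitrary.

In the \emph{design} scheme, each input is chosen by a randomised rule that may use the previous outputs, and
\[
\Rdes=\inf_{\text{design},\,\widehat S}\ \sup_f\ \E\Big[\max_{u\subseteq\{1,\dots,k\}}V(\theta)^2\big(\widehat S_u(\theta)-S_u(\theta)\big)^2\Big].
\]
Here the supremum is over all measurable $|f|\le1$.

The factor $V^2$ discounts scenarios under which the output is almost constant. It can be dropped for models with $V$ bounded below, and our lower bounds only use models with $V\ge3/4$.

For asymptotic statements we consider any sequence of such problems with $k\to\infty$ and $\kappa,d$ fixed. A sequence is \emph{exponentially small} if it is at most $e^{-ck}$ for some $c>0$ and all large $k$. The \emph{critical exponent} of a risk is the infimum of the $R>0$ for which it is exponentially small when $n=\lceil e^{kR}\rceil$.

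\subsubsection*{The agreement function}

A \emph{partition} is a countable family of measurable functions $\varphi_i\ge0$ with $\sum_i\varphi_i\le1$. One may think of $\x$ as receiving the label $i$ with probability $\varphi_i(\x)$. For a sampling density $q$, define
\begin{equation}\label{eq:omega}
\omega_q(a)=\sup\Big\{\int\sum_i(\E_\theta\varphi_i)^2\,\pi(d\theta)\ :\ \E_q\varphi_i\le a\ \text{ for all } i\Big\}.
\end{equation}
This is the largest probability that two independent draws from the same scenario receive the same label, when every label is rare under $q$. The definition makes sense on any measurable space. Its exponent is
\[
\Gamma(q)=\inf\big\{R>0:\ \omega_q(e^{-kR})\text{ is exponentially small}\big\}.
\]
Thus $\Gamma(\bar p)$ measures how much randomness two such draws can agree on. It is an approximate version of the common information of G\'acs and K\"orner \cite{GacsKorner}. By contrast, the average of $\KL(p_\theta\|\bar p)$ is the mutual information between $\theta$ and $\X$.

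\section{Main results}

\subsection{Input distribution change via signed weights}

We begin with expectations, and no product structure is needed here. Let $Q$ be a probability measure and let $w_\theta$ be jointly measurable probability densities with respect to $Q$. We replace the likelihood ratio $w_\theta(x)$ by a weight $K(\theta,x)$ of arbitrary sign, and set
\[
\|K\|^2=\iint K^2\,dQ\,d\pi,\qquad
b(K)=\sup_{|g|\le1}\int\Big(\int\big(K(\theta,\cdot)-w_\theta\big)g\,dQ\Big)^2\pi(d\theta).
\]
Suppose that $(X^{(i)},\xi^{(i)})$ are i.i.d., with $X\sim Q$, $\E[\xi\mid X]=g(X)\in[-1,1]$ and $\E[\xi^2\mid X]\le B$. The bias--variance decomposition gives
\begin{equation}\label{eq:mse}
\E\Big(\frac1n\sum_{i=1}^nK(\theta,X^{(i)})\,\xi^{(i)}-\int g\,w_\theta\,dQ\Big)^2\le b(K)+\frac{B\|K\|^2}{n}.
\end{equation}

\begin{theorem}\label{thm:weights}
Let $N\ge2$, $L\ge1$ and $\gamma\in(0,1]$, and assume that $w_\theta\le N^L$. Let $\omega$ be the agreement function of the family relative to $Q$, and put $\zeta=\max\{\omega(1/N),1/N\}$. There is a weight $K$ such that
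\[
\|K\|^2\le\frac{54L}{\gamma}\,N^{1+\gamma/2}
\qquad\text{and}\qquad
b(K)\le\frac{18L}{\gamma}\,\zeta^{\gamma/(48L)}.
\]
\end{theorem}

The likelihood ratios may be as large as $N^L$, yet $N^{1+\gamma}$ observations are enough once $\zeta$ is small.

\begin{proof}
If $\zeta>2^{-8}$, take $K=0$. Assume now that $\zeta\le2^{-8}$.

Let $\bar w=\int w_\theta\,d\pi$ and $\mu=\bar w\,Q$. Norms of functions of $x$ refer to $\mu$. By Jensen's inequality, $Tg(\theta)=\int g\,w_\theta\,dQ$ defines a contraction from $L^2(\mu)$ to $L^2(\pi)$. The operator $T^*T$ has the symmetric non-negative kernel
\[
G(x,x')=\frac{\int w_\theta(x)w_\theta(x')\,\pi(d\theta)}{\bar w(x)\bar w(x')},
\qquad \int G(x,x')\,\mu(dx')=1,\qquad G(x,x')\le\frac{N^L}{\bar w(x')}.
\]

\emph{First step: removal of the small sets that retain their mass.}
Put $r=N^{\gamma/4}$ and
\[
E_l=\{r^{l-1}<\bar w\le r^l\},\qquad a_l=r^{l-1}/N,\qquad l=0,\dots,\lceil4L/\gamma\rceil .
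\]
There are at most $6L/\gamma$ of these slices. The rest of the space is $\{\bar w\le1/r\}$ and has $\mu$-mass at most $1/r$.

Call $C\subseteq E_l$ a \emph{trap} if $0<\mu(C)\le a_l$ and $\|T\one_C\|^2\ge\frac12\sqrt\zeta\,\mu(C)$. Every trap satisfies $Q(C)\le\mu(C)/r^{l-1}\le1/N$. Take a maximal family $(C_i)$ of disjoint traps, over all slices. It is countable, and \eqref{eq:omega} gives
\[
\tfrac12\sqrt\zeta\,\sum_i\mu(C_i)\le\sum_i\|T\one_{C_i}\|^2\le\zeta .
\]
The sets $E_l'=E_l\setminus\bigcup_iC_i$ therefore contain no trap, and the complement of their union has $\mu$-mass at most $1/r+2\sqrt\zeta$.

\emph{Second step: a Nash inequality.}
Fix $l$ and write $a=a_l$. We claim that every non-negative $\varphi\in L^2(\mu)$ supported in $E_l'$ satisfies
\begin{equation}\label{eq:nash}
\|T\varphi\|\le\zeta^{1/8}\|\varphi\|_2+a^{-1/2}\|\varphi\|_1 .
\end{equation}
Let $z=\|\varphi\|_1/a$ and split $\varphi=\min(\varphi,z)+\psi$. The first term has squared norm at most $z\|\varphi\|_1=\|\varphi\|_1^2/a$. By Markov's inequality $\mu(\psi>0)\le a$. Since no level set of $\psi$ is a trap,
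\[
\iint G(x,x')\min\{\psi^2(x),\psi^2(x')\}\,d\mu\,d\mu=\int_0^\infty\|T\one_{\{\psi^2>y\}}\|^2\,dy\le\tfrac12\sqrt\zeta\,\|\psi\|_2^2 .
\]
The same integral with a maximum in place of the minimum is at most $2\|\psi\|_2^2$. The Cauchy--Schwarz inequality yields
\[
\|T\psi\|^2=\iint G(x,x')\psi(x)\psi(x')\,d\mu\,d\mu\le\zeta^{1/4}\|\psi\|_2^2,
\]
which proves \eqref{eq:nash}.

\emph{Third step: counting the singular values.}
Let $T_l$ be the restriction of $T$ to functions supported in $E_l'$. Its kernel $w_\theta/\bar w$ is bounded there, so it has a singular value decomposition $T_lg=\sum_is_i\langle e_i,g\rangle\,\tilde e_i$.

For $x\in E_l'$, let $G_t(x,\cdot)$ be the kernel of $(T_l^*T_l)^t$. It is non-negative, is supported in $E_l'$, and has $L^1$ norm at most one. We have $\|G_1(x,\cdot)\|_2^2\le N^L/r^{l-1}\le N^L/a$, and \eqref{eq:nash} gives
\[
\|G_{t+1}(x,\cdot)\|_2\le\zeta^{1/8}\|G_t(x,\cdot)\|_2+a^{-1/2}.
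\]
Choose $t=1+\lceil4L\log N/\log(1/\zeta)\rceil$. As $\zeta^{1/8}\le1/2$, we get $\|G_t(x,\cdot)\|_2\le3a^{-1/2}$. Hence
\[
\sum_is_i^{4t}=\iint G_t^2\,d\mu\,d\mu\le9/a .
\]
Since $\zeta\ge1/N$, we have $t\le6L\log N/\log(1/\zeta)$. With $\epsilon=\zeta^{\gamma/(96L)}$ this gives $\epsilon^{-4t}\le N^{\gamma/4}$. At most $9N^{\gamma/4}/a$ singular values therefore exceed $\epsilon$.

\emph{Fourth step: the weight.}
For $x\in E_l'$, define
\[
K(\theta,x)=\bar w(x)\sum_{i:\,s_i>\epsilon}s_i\,\tilde e_i(\theta)\,e_i(x),
\]
and put $K=0$ outside $\bigcup_lE_l'$. The contribution of $E_l'$ to $\|K\|^2$ is
\[
\sum_{s_i>\epsilon}s_i^2\int\bar w\,e_i^2\,d\mu\le r^l\,\frac{9N^{\gamma/4}}{a_l}=9N^{1+\gamma/2},
\]
which gives the first bound. On each $E_l'$, integration against $K$ differs from $T_l$ by an operator of norm at most $\epsilon$. Consequently,
\[
b(K)^{1/2}\le(1/r+2\sqrt\zeta)^{1/2}+\epsilon\sum_l\mu(E_l')^{1/2}\le\epsilon\sqrt3+\epsilon\sqrt{6L/\gamma},
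\]
where we used $1/r\le\zeta^{\gamma/4}\le\epsilon^2$ and $\sqrt\zeta\le\epsilon^2$. Squaring gives the second bound.
\end{proof}

\subsection{Sample size in the given-data setting}

The next lemma makes precise the obstruction described in the introduction. It is proved in Appendix A.

\begin{lemma}\label{lem:lower}
There is a constant $c>0$, depending only on $\kappa$ and $d$, such that for all $n\ge2$ and $a>0$,
\[
\Rdata\ge c\,\omega_p(1/n)\qquad\text{and}\qquad\Rdes\ge c\,\big(\omega_{\bar p}(a)-na\big).
\]
The second bound holds even if only $S_{\{1\}}$ has to be estimated.
\end{lemma}

For the upper bounds we pass from moments to indices as follows. Let $\widehat M_1\in[-1,1]$ and $\widehat M_2$ estimate $M_1=\E_\theta Y$ and $M_2=\E_\theta Y^2$. Put $\widehat V=(\widehat M_2-\widehat M_1^2)_+$, and let $\widehat S_u$ be the projection of $(\widehat\eta_u-\widehat M_1^2)/\widehat V$ on $[0,1]$, with $\widehat S_u=0$ if $\widehat V=0$. Then $\widehat V\widehat S_u$ is the projection of $\widehat\eta_u-\widehat M_1^2$ on $[0,\widehat V]$, while $VS_u=\eta_u-M_1^2$ lies in $[0,V]$. It follows that
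\begin{equation}\label{eq:ratio}
\begin{aligned}
V|\widehat S_u-S_u|&\le|\widehat V-V|+|\widehat V\widehat S_u-VS_u|\\
&\le|\widehat\eta_u-\eta_u|+6|\widehat M_1-M_1|+2|\widehat M_2-M_2| .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:data}
Let $\gamma\in(0,1]$ and $L\ge1$. There are positive constants $c,c_1,c_2$, depending only on $\kappa,d,\gamma,L$, such that for all $N\ge\max\{2,\kappa^{k/L}\}$ and $n\ge N^{1+\gamma}$,
\[
c\,\omega_p(1/n)\ \le\ \Rdata\ \le\ c_1\max\{\omega_p(1/N),1/N\}^{c_2}.
\]
In particular, for every sequence of scenario distributions, the critical exponent of $\Rdata$ is $\Gamma(p)$.
\end{theorem}

\begin{proof}
The lower bound is in Lemma~\ref{lem:lower}. For the upper bound, Theorem~\ref{thm:weights} and \eqref{eq:mse} provide estimators of $M_1$ and $M_2$ with the required accuracy. By \eqref{eq:ratio}, it remains to treat $\eta_u$.

A partition that depends only on $\x_{-u}$ is a particular partition of $[0,1]^k$. The laws of $\X_{-u}$ therefore have agreement function at most $\omega_p$. Let $K$ be the weight given for these laws by Theorem~\ref{thm:weights}.

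Cut $[0,1]^d$ into $B=\ell^d$ cubes of side $1/\ell$, where $\ell=\lceil N^{\gamma/(4d)}\rceil$. For a cube $C$, let $m_C(\theta)$ be the Lebesgue average of $m_\theta$ over $C$. Let $\widehat m_C(\theta)$ be the projection on $[-1,1]$ of
\[
\frac Bn\sum_{i=1}^nK(\theta,\X^{(i)}_{-u})\,\one_C(\X_u^{(i)})\,Y^{(i)} .
\]
By \eqref{eq:mse}, $\E(\widehat m_C-m_C)^2\le b(K)+B\|K\|^2/n$. Put $\widehat\eta_u=\sum_C\mathbb P_\theta(\X_u\in C)\,\widehat m_C^2$. Since $|m_\theta-m_C|\le1/\ell$ on $C$ and $\mathbb P_\theta(\X_u\in C)\le\kappa^d/B$,
\[
\E(\widehat\eta_u-\eta_u)^2\le\frac8{\ell^2}+8\kappa^d\Big(b(K)+\frac{B\|K\|^2}n\Big).
\]
As $B\le2^dN^{\gamma/4}$, this has the required form. The last assertion follows by taking $N=e^{kR}$ and $\gamma$ arbitrarily small.
\end{proof}

\noindent\textbf{Remark.}
The same inequalities identify the exponent needed for mere consistency. It is the infimum of the $R>0$ for which $\omega_p(e^{-kR})\to0$.

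\subsection{Optimal design for all the indices}

We now allow the runs to be chosen, drop all regularity assumptions, and ask for every index at once.

\begin{theorem}\label{thm:design}
For every sequence of scenario distributions, the critical exponent of $\Rdes$ is $\Gamma(\bar p)$. It is the same if only $S_{\{1\}}$ is required. It is attained by non-adaptive designs made of pairs of runs: the first input is drawn from $(\bar p+p)/2$, and the second is obtained by redrawing a small fraction of the coordinates uniformly.
\end{theorem}

The Pick--Freeze identity writes $\eta_u(\theta)$ as an expectation over two inputs that share $\X_u$. When $-u$ is large, this pair carries much more information about $\theta$ than one input does, and $\omega_{\bar p}$ no longer controls its agreement function. We avoid such pairs through the next lemma, a form of approximate inclusion--exclusion \cite{KLS}. Its proof is in Appendix A.

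\begin{lemma}\label{lem:poly}
For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. For all large $k$, there are coefficients $|c_{u,v}|\le2^{\beta k}$, depending neither on the model nor on the scenario, such that
\[
\Big|\eta_u(\theta)-\sum_{|v|\le\beta k}c_{u,v}\,\eta_{-v}(\theta)\Big|\le e^{-c_\beta k}\qquad\text{for all } u \text{ and } \theta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Suppose that the risk for $S_{\{1\}}$ is exponentially small with $n=\lceil e^{kR}\rceil$ runs. By Lemma~\ref{lem:lower}, $\omega_{\bar p}(e^{-kR'})$ is exponentially small for every $R'>R$. Hence $R\ge\Gamma(\bar p)$.

Conversely, let $R>R_0>\Gamma(\bar p)$, and choose $\gamma\in(0,1]$ with $(1+\gamma)R_0<R$. Put $q=(\bar p+p)/2$ and $N=2e^{kR_0}$. Since $q\ge\bar p/2$, there is $c_0>0$ such that, for large $k$,
\[
\omega_q(1/N)\le\omega_{\bar p}(e^{-kR_0})\le e^{-c_0k}.
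\]
Let $\beta\in(0,1)$ satisfy $2\beta\log\kappa\le c_0/2$, and fix a set $v$ with $|v|\le\beta k$. Draw $\X\sim q$ and, independently, $\X_v'$ uniform on $[0,1]^v$. Run the model at $\X$ and at $(\X_{-v},\X'_v)$, and let $\xi$ be the product of the two outputs. Its conditional mean is $F(\x)F(\x_{-v},\x_v')$. The integral of this function against $p_\theta(\x)\prod_{j\in v}p_{\theta,j}(x_j')$ is $\eta_{-v}(\theta)$.

We apply Theorem~\ref{thm:weights} on this extended space. The likelihood ratios are at most $2\kappa^{2k}\le N^L$, where $L=\max\{1,2\log\kappa/R_0\}$. Given a partition $\varphi_i(\x,\x_v')$, the functions $\tilde\varphi_i=\int\varphi_i\,d\x_v'$ form a partition of $[0,1]^k$ with the same masses under the sampling law, and $\E_\theta\varphi_i\le\kappa^{|v|}\E_\theta\tilde\varphi_i$. The extended agreement function at $1/N$ is thus at most
\[
\kappa^{2\beta k}\,\omega_q(1/N)\le e^{-c_0k/2}.
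\]
By \eqref{eq:mse}, $\lceil N^{1+\gamma}\rceil$ pairs give an estimator of $\eta_{-v}(\theta)$ with mean squared error at most $e^{-c_1k}$ for large $k$. The constant $c_1>0$ depends neither on $v$ nor on $\beta$. The first runs of the pairs estimate $M_1$ and $M_2$ to the same accuracy.

There are at most $(e/\beta)^{\beta k}$ sets $v$. With $\widehat\eta_u=\sum_vc_{u,v}\widehat\eta_{-v}$, where the right-hand side uses the estimators just built, Lemma~\ref{lem:poly} gives
\[
\E\max_u(\widehat\eta_u-\eta_u)^2\le2e^{-2c_\beta k}+2\,(2e/\beta)^{2\beta k}e^{-c_1k}.
\]
The number of runs is at most $2(e/\beta)^{\beta k}\lceil N^{1+\gamma}\rceil$. For $\beta$ small enough, the error is exponentially small and the number of runs is eventually below $e^{kR}$. We conclude with \eqref{eq:ratio}.
\end{proof}

\subsection{Explicit exponents for a finite list of marginals}

Let $\rho_1,\dots,\rho_J$ be fixed densities on $[0,1]$, positive almost everywhere and bounded by $\kappa$. A scenario $\theta\in\{1,\dots,J\}^k$ gives the input $X_j$ the density $\rho_{\theta_j}$. We take $\pi$ uniform on a set $\Theta_k$ of admissible scenarios, which may encode arbitrary constraints between the inputs.

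For a density $\rho$ on $[0,1]$, write $\KL(\rho)=\int\rho\log\rho$. For a probability vector $\lambda$, let $H(\lambda)$ be its entropy and $\rho_\lambda=\sum_\alpha\lambda_\alpha\rho_\alpha$. For a \emph{random} probability vector $\Lambda$, put
\[
\mathcal D(\Lambda)=\E\,\KL(\rho_\Lambda),\qquad\mathcal I(\Lambda)=\E\,\KL(\rho_\Lambda)-\KL(\rho_{\E\Lambda}).
\]
For $0\le h\le\log J$, define
\begin{equation}\label{eq:curves}
\begin{aligned}
R_{\rm data}(h)&=\max\{\mathcal D(\Lambda):\ \E H(\Lambda)+\mathcal I(\Lambda)\ge h\},\\
R_{\rm des}(h)&=\max\{\mathcal I(\Lambda):\ \E H(\Lambda)+\mathcal I(\Lambda)\ge h\}.
\end{aligned}
\end{equation}
The maxima exist, because these functionals are weakly continuous on the compact set of laws on the simplex. The second problem is a variant of the formula for secret key capacity under limited communication \cite{CsiszarNarayan}.

\begin{theorem}\label{thm:curve}
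Let $0\le h\le\log J$, $R>0$ and $n=\lceil e^{kR}\rceil$.
\begin{itemize}
\item[(i)] If $R>R_{\rm data}(h)$, then $\Rdata$ is exponentially small for every sequence of sets with $|\Theta_k|\ge e^{kh}$. If $R<R_{\rm data}(h)$, then $\liminf_k\Rdata>0$ for some such sequence.
\item[(ii)] The same statements hold for $\Rdes$ with the threshold $R_{\rm des}(h)$.
\item[(iii)] With $\bar\rho=J^{-1}\sum_\alpha\rho_\alpha$, we have $R_{\rm data}(\log J)=\KL(\bar\rho)$ and $R_{\rm des}(\log J)=0$.
\end{itemize}
\end{theorem}

The proof is in Appendix B.

At $h=0$ the constraint is void. Then $R_{\rm data}(0)=\max_\alpha\KL(\rho_\alpha)$, and $R_{\rm des}(0)$ is the Shannon capacity of the channel $\alpha\mapsto\rho_\alpha$. These are lower bounds on the exponent of any method that must be accurate in every scenario. Both curves are non-increasing. Indeed, a sparse set of scenarios can occupy separate regions of the input space, whereas the members of a rich set must overlap, and runs made for one of them inform the others.

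\subsection{Non-negative weights}

The reweighted rank estimator of \cite{BMR} has the form
\begin{equation}\label{eq:positive}
\widehat\eta_u(\theta)=\sum_{i,i'}a_{ii'}\,Y^{(i)}Y^{(i')},\qquad a_{ii'}\ge0,
\end{equation}
where the coefficients depend on $\theta$ and on the inputs. So do its self-normalised and truncated versions. No estimator of this form can realise the gains above.

\begin{proposition}\label{prop:positive}
Consider the given-data scheme with the finite list $\rho_1,\dots,\rho_J$ and any sets $\Theta_k$. If estimators of the form \eqref{eq:positive} satisfy $\sup_f\E|\widehat\eta_u(\theta)-\eta_u(\theta)|\to0$, then
\[
\log n\ge\int\KL(p_\theta\|p)\,\pi(d\theta)-o(k).
\]
\end{proposition}

The proof is in Appendix A. When all $J^k$ scenarios are admissible, non-negative weights thus need the exponent $J^{-1}\sum_\alpha\KL(\rho_\alpha)$, the average of the divergences. The true exponent is $\KL(\bar\rho)$, the divergence of the average.

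\section{Analytical illustration}

As in \cite{BMR}, we perturb uniform inputs within the Beta family. Each marginal is $\mathrm{Beta}(2,1)$ or $\mathrm{Beta}(1,2)$, so that
\[
p_\theta(\x)=\prod_{j=1}^k\big(1+\theta_j(2x_j-1)\big),\qquad\theta\in\{-1,1\}^k .
\]

\subsection{The critical exponents}

A mixture of the two marginals is $1+s(2x-1)$ with $s\in[-1,1]$. Its mixing vector has entropy $\log2-\phi(s)$, and its divergence is $\psi(s)$, where
\[
\phi(s)=\tfrac12(1+s)\log(1+s)+\tfrac12(1-s)\log(1-s),\qquad\psi(s)=\int_0^1\phi(st)\,dt .
\]
In \eqref{eq:curves}, symmetrising the law of $s$ preserves $\mathcal D$ and $\E H$ and raises $\mathcal I$ to $\mathcal D$. The two curves therefore coincide. Mrs Gerber's lemma \cite{WynerZiv} states that $\phi(st)$ is a concave function of $\phi(s)$ for each $t\in[0,1]$. The same then holds for $\psi(s)$, and Jensen's inequality shows that a law on two points $\pm s$ is optimal. Both $\psi$ and $\phi-\psi$ increase on $[0,1]$, so
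\[
R_{\rm data}(h)=R_{\rm des}(h)=\psi(s),\qquad\text{where}\quad\phi(s)-\psi(s)=\min\{\log2-h,\ 1/2\}.
\]

\begin{center}
\begin{tabular}{l|cccc}
$h$ & $\le0.193$ & $0.440$ & $0.605$ & $\log2$\\ \hline
Worst-case critical exponent & $0.193$ & $0.115$ & $0.043$ & $0$\\
Lower bound for non-negative weights & $0.193$ & $0.193$ & $0.193$ & $0.193$
\end{tabular}
\end{center}

Near $s=0$ we have $\phi(s)\sim s^2/2$ and $\psi(s)\sim s^2/6$. If the admissible scenarios form a fraction $e^{-\delta k}$ of all $2^k$, the worst-case exponent is therefore equivalent to $\delta/2$ as $\delta\to0$.

\subsection{Explicit weights}

When all scenarios are admissible, the singular value decomposition is explicit. Truncating it gives the low-order expansion used in \cite{Wei,HCP,Chen}:
\[
K_r(\theta,\x)=\sum_{|v|\le r}\ \prod_{j\in v}\theta_j(2x_j-1).
\]
The products of the $\theta_j$ are orthonormal, and so are the products of the $\sqrt3(2x_j-1)$. Hence $b(K_r)\le3^{-(r+1)}$ and $\|K_r\|^2=\sum_{i\le r}\binom ki3^{-i}$.

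For $k=100$ and $r=3$, \eqref{eq:mse} bounds the mean squared error on the expectation of any $|f|\le1$ by $1/81+6574/n$. For comparison, $\exp\KL(p_\theta\|p)\approx2.4\times10^8$, and the likelihood ratio has second moment $(4/3)^{100}\approx3.1\times10^{12}$.

\section{Conclusion}

The cost of reusing model runs across a family of input distributions is set by the agreement function of that family. Likelihood ratios can overpay by an exponential factor, and recovering the difference by reweighting requires negative weights. When the runs can be chosen, all $2^k$ Sobol' indices have the same critical exponent as one first-order index, and adaptivity does not lower it.

These results have limits. They are sharp on the exponential scale only, and they assume bounded outputs and bounded marginal densities. For a general sequence of scenario distributions, Theorem~\ref{thm:design} identifies the threshold for exponentially small risk, and we do not claim that it is also the threshold for consistency. We count model runs only, and the weights of Theorem~\ref{thm:weights} may be expensive to compute. Finally, the weights depend on $\pi$. It remains open whether one estimator can be accurate on all but $e^{kh}$ of the $J^k$ scenarios at the rates \eqref{eq:curves}.

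\appendix

\section{Lemmas \ref{lem:lower} and \ref{lem:poly} and Proposition \ref{prop:positive}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We may assume that $1\in u$. In the design scheme we take $u=\{1\}$. Let $(\varphi_i)_{i\ge1}$ be a partition and put $\tilde\varphi_i(\x_{-u})=\int\varphi_i\,d\x_u$, so that $\E_\theta\varphi_i\le\kappa^{|u|}\E_\theta\tilde\varphi_i$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and $\varepsilon_0=0$.

These signs define a model. At the input $\x$, the noise selects the label $i\ge1$ with probability $\tilde\varphi_i(\x_{-u})$, and the label $0$ otherwise. It then returns $Y\in\{-1,1\}$ with mean $x_1(3+\varepsilon_i)/8$. The function $F$ is $1$-Lipschitz in $\x_u$. With
\[
Z(\theta)=\sum_{i\ge1}\varepsilon_i\,\E_\theta\tilde\varphi_i\in[-1,1],\qquad z=\frac{3+Z(\theta)}8\in\Big[\frac14,\frac12\Big],
\]
we have $m_\theta(\x_u)=zx_1$, and therefore
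\[
V(\theta)=1-z^2(\E_\theta X_1)^2\ge\frac34,\qquad S_u(\theta)=\frac{z^2\,\Var_\theta(X_1)}{1-z^2(\E_\theta X_1)^2}.
\]
A density bounded by $\kappa$ has variance at least $1/(12\kappa^2)$. For given $\theta$, the index is thus a known increasing function of $Z$, with derivative at least $1/(192\kappa^2)$. Projecting $\widehat S_u$ on the range of this function and inverting gives an estimator $\widehat Z$ with
\[
V|\widehat S_u-S_u|\ge\frac{|\widehat Z-Z|}{256\kappa^2}.
\]

Now disclose the label of each run and the corresponding sign. In either scheme, the likelihood of this record involves only the disclosed signs. The others remain independent and uniform given the record and $\theta$. The conditional variance of $Z$ then gives
\[
\E(\widehat Z-Z)^2\ge\kappa^{-2|u|}\ \E\sum_{i\text{ not observed}}\int(\E_\theta\varphi_i)^2\,\pi(d\theta).
\]
In the given-data scheme with $\E_p\varphi_i\le1/n$, each label is unobserved with probability at least $(1-1/n)^n\ge1/4$. In the design scheme with $\E_{\bar p}\varphi_i\le a$, at most $n$ labels are observed, and each term of the sum is at most $a$. Taking the supremum over partitions proves both bounds.
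\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Choose $\tau\in(0,\beta/2)$ so small that $\tau\log(e/\tau)<\beta\sqrt\tau$. Put $l=\lfloor\tau k\rfloor$ and $t=\lfloor\beta k/2\rfloor$, and let $\mathcal T_t$ be the Chebyshev polynomial of degree $t$. Define
\[
P(s)=\prod_{i=1}^{l-1}\Big(1-\frac si\Big)\cdot\mathcal T_t\Big(\frac{k+l-2s}{k-l}\Big)\Big/\mathcal T_t\Big(\frac{k+l}{k-l}\Big).
\]
This polynomial has degree at most $\beta k$, equals $1$ at $0$, and vanishes at $1,\dots,l-1$. At an integer $s\in[l,k]$, the product has modulus $\binom{s-1}{l-1}\le(e/\tau)^{\tau k}$ and the Chebyshev numerator has modulus at most one. The denominator is at least
\[
\frac12\bigg(\frac{1+\sqrt{l/k}}{1-\sqrt{l/k}}\bigg)^{t}\ge\frac12e^{2t\sqrt{l/k}}=e^{k\beta\sqrt\tau-o(k)}.
\]
Hence there is $c_\beta>0$ with $|P(s)|\le e^{-c_\beta k}$ for $s=1,\dots,k$ and large $k$.

For $A\subseteq\{1,\dots,k\}$, the quantity $P(|A\setminus u|)$ is within $e^{-c_\beta k}$ of $\one\{A\subseteq u\}$. It is a polynomial of degree at most $\beta k$ in the binary variables $\one\{j\notin A\}$, and it is bounded by one. By M\"obius inversion,
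\[
P(|A\setminus u|)=\sum_{|v|\le\beta k}c_{u,v}\,\one\{A\subseteq-v\},\qquad|c_{u,v}|\le2^{|v|}.
\]
The Hoeffding decomposition of $F$ under $p_\theta$ gives $\eta_u(\theta)=\sum_{A\subseteq u}D_A$ for all $u$, where $D_A\ge0$ and $\sum_AD_A\le1$. Multiplying the last identity by $D_A$ and summing over $A$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Let $\epsilon=\sup_f\E|\widehat\eta_u-\eta_u|$ and $b_i=\frac12\sum_{i'}(a_{ii'}+a_{i'i})\ge0$. For $j\notin u$ and $|g|\le1$, apply the estimator to the two models $(1\pm g(x_j))/2$ and subtract. This gives
\begin{equation}\label{eq:calibration}
\E\Big|\sum_ib_i\,g(X_j^{(i)})-\int g\,\rho_{\theta_j}\Big|\le2\epsilon .
\end{equation}
Fix $\delta\in(0,1)$. The functions $\log(\rho_\alpha+\delta)$ are bounded in modulus by $A_\delta=\log((\kappa+1)/\delta)$. Let
\[
L_i=\sum_{j\notin u}\log\big(\rho_{\theta_j}(X_j^{(i)})+\delta\big).
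\]
Using \eqref{eq:calibration} for each $j\notin u$ and each of the $J$ functions, we obtain
\[
\E\sum_ib_iL_i\ge\int\KL(p_\theta\|p)\,\pi(d\theta)-d\log\kappa-2\epsilon JkA_\delta .
\]
In the other direction, $\E e^{L_i}\le(1+\delta)^k$, so Jensen's inequality gives $\E\max_i(L_i)_+\le\log(n+1)+k\delta$. Since $b_i\ge0$, \eqref{eq:calibration} with $g=1$ yields
\[
\E\sum_ib_iL_i\le\log(n+1)+k\delta+2\epsilon kA_\delta .
\]
Compare the two bounds, divide by $k$, and let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:curve}}

\textbf{A continuity estimate.}
Let $r$ and $\rho\le\kappa$ be densities on $[0,1]$, and put $\epsilon=\KL(r\|\rho)$. For $\delta\in(0,1)$,
\begin{equation}\label{eq:continuity}
|\KL(r)-\KL(\rho)|\le\epsilon+\delta+A_\delta\sqrt{2\epsilon},\qquad A_\delta=\log\frac{\kappa+1}\delta .
\end{equation}
Indeed, $\KL(r)-\int r\log(\rho+\delta)$ lies in $[-\delta,\epsilon]$, and $\int\rho\log(\rho+\delta)-\KL(\rho)$ lies in $[0,\delta]$. By Pinsker's inequality, the two integrals differ by at most $A_\delta\sqrt{2\epsilon}$.

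\textbf{Upper bounds.}
By Theorems~\ref{thm:data} and~\ref{thm:design}, it suffices to prove $\Gamma(p)\le R_{\rm data}(h)$ and $\Gamma(\bar p)\le R_{\rm des}(h)$. Let $q\in\{p,\bar p\}$, and suppose that $\omega_q(e^{-kR})$ is not exponentially small. Along a subsequence, there are then partitions with $\E_q\varphi_i\le e^{-kR}$ and agreement probability $\omega=e^{-o(k)}$. We must show that $R$ is at most the corresponding value in \eqref{eq:curves}.

Let $\Theta'$ be the set of $\theta\in\Theta_k$ with $\max_i\E_\theta\varphi_i\ge\omega/2$, and let $U(\theta)$ be a maximising label. Since $\sum_i(\E_\theta\varphi_i)^2\le\max_i\E_\theta\varphi_i$, we have $\pi(\Theta')\ge\omega/2$. Put $C_i=\{\varphi_i\ge\omega/4\}$. Each point lies in at most $4/\omega$ of these sets, and $\mathbb P_\theta(C_{U(\theta)})\ge\omega/4$ on $\Theta'$.

From now on, let $\theta$ be uniform on $\Theta'$, let $U=U(\theta)$, and let $\X$ follow $p_\theta$ conditioned on $C_U$. Write $\mathcal L$ for laws under this distribution. We have $H(U\mid\X)=o(k)$, and therefore
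\begin{equation}\label{eq:constraint}
H(\theta\mid U)+I(U;\X)=H(\theta)-H(U\mid\X)\ge kh-o(k).
\end{equation}
If $q=p$, the sets $C_i$ have volume at most $4e^{-kR}/\omega$. If $q=\bar p$, each value of $U$ has probability at most $4e^{-kR}/\omega^2$. In these two cases, respectively,
\begin{equation}\label{eq:objective}
\E\,\KL\big(\mathcal L(\X\mid U)\,\|\,p\big)\ge kR-o(k),\qquad I(U;\X)\ge kR-o(k).
\end{equation}

Put $U_j=(U,\theta_{<j},\X_{<j})$. Let $\Lambda_j$ be the law of $\theta_j$ given $U_j$, and $r_j$ the density of $X_j$ given $U_j$. The law of $(U,\theta,\X)$ has divergence at most $\log(4/\omega)=o(k)$ from the law in which $\X\sim p_\theta$ is not conditioned. The chain rule, in the order $U,\theta_1,X_1,\theta_2,X_2,\dots$, gives
\[
\sum_j\big[H(\theta_j\mid U,\theta_{<j})-H(\theta_j\mid U_j)\big]+\sum_j\E\,\KL\big(\mathcal L(X_j\mid U_j,\theta_j)\,\|\,\rho_{\theta_j}\big)=o(k).
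\]
Both sums are non-negative. Let $(\Lambda,r)=(\Lambda_j,r_j)$ for an independent uniform index $j$. By convexity of the divergence,
\[
\E H(\Lambda)\ge\frac1kH(\theta\mid U)-o(1),\qquad\KL(\E r\,\|\,\rho_{\E\Lambda})\le\E\,\KL(r\|\rho_\Lambda)=o(1).
\]
The chain rule, convexity and \eqref{eq:continuity} now give
\begin{align*}
\tfrac1k\,\E\,\KL\big(\mathcal L(\X\mid U)\,\|\,p\big)&\le\E\,\KL(r)=\mathcal D(\Lambda)+o(1),\\
\tfrac1k\,\KL\big(\mathcal L(\X)\,\|\,p\big)&\ge\KL(\E r)=\KL(\rho_{\E\Lambda})+o(1).
\end{align*}
Subtracting yields $I(U;\X)/k\le\mathcal I(\Lambda)+o(1)$. By \eqref{eq:constraint}, any weak limit point of the laws of $\Lambda$ satisfies the constraint in \eqref{eq:curves}. By \eqref{eq:objective}, it has $\mathcal D\ge R$ if $q=p$, and $\mathcal I\ge R$ if $q=\bar p$. This proves the upper bounds.

\textbf{Lower bounds for $h<\log J$.}
The functional $\E H+\mathcal I$ is concave in the law of $\Lambda$, and equals $\log J$ when $\Lambda$ is the constant uniform vector. Mix an optimal law with a little of this one. We obtain $\Lambda$ with objective arbitrarily close to the maximum and with $\bar H+\mathcal I>h$, where $\bar H=\E H(\Lambda)$. Fix $\delta>0$ with $\bar H+\mathcal I-3\delta>h$.

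We use random coding. Let $\boldsymbol\lambda=(\Lambda_1,\dots,\Lambda_k)$ consist of independent copies of $\Lambda$, and view it as a product distribution on scenarios. Put $p_{\boldsymbol\lambda}=\bigotimes_j\rho_{\Lambda_j}$, $p_*=\rho_{\E\Lambda}^{\otimes k}$ and
\[
A_{\boldsymbol\lambda}=\big\{\x:\ p_{\boldsymbol\lambda}(\x)\ge e^{k(\mathcal D-\delta)},\quad p_{\boldsymbol\lambda}(\x)\ge e^{k(\mathcal I-\delta)}p_*(\x)\big\}.
\]
This set has volume at most $e^{-k(\mathcal D-\delta)}$ and $p_*$-mass at most $e^{-k(\mathcal I-\delta)}$. If $\theta\sim\boldsymbol\lambda$ and $\X\sim p_\theta$, the law of large numbers shows that, with probability tending to one, $\X\in A_{\boldsymbol\lambda}$ and $\boldsymbol\lambda(\theta)\le e^{-k(\bar H-\delta)}$.

Draw $M=\lceil e^{k(\mathcal I-2\delta)}\rceil$ independent copies $\boldsymbol\lambda^i$, and form the disjoint cells
\[
C_i=A_{\boldsymbol\lambda^i}\setminus\bigcup_{i'\ne i}A_{\boldsymbol\lambda^{i'}} .
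\]
A point generated from $\boldsymbol\lambda^i$ has unconditional density $p_*$ and is independent of the other copies. It falls in one of their sets with probability at most $(M-1)e^{-k(\mathcal I-\delta)}\le e^{-k\delta}$. It therefore lies in $C_i$ with probability tending to one.

Call $\theta$ \emph{good for $i$} if $\mathbb P_\theta(C_i)>1/2$ and $\boldsymbol\lambda^i(\theta)\le e^{-k(\bar H-\delta)}$. No scenario is good for two labels. By Markov's inequality, for large $k$ there is a realisation in which $\lceil M/2\rceil$ labels $i$ have a good set of $\boldsymbol\lambda^i$-mass at least $1/2$. From each of these sets we can keep exactly $\lceil\frac12e^{k(\bar H-\delta)}\rceil$ scenarios. Their union $\Theta_k$ has at least $e^{kh}$ elements for large $k$.

Every scenario of $\Theta_k$ gives mass more than $1/2$ to its cell. Moreover, at least half of the retained cells have $\bar p$-mass at most $4/M$. Hence
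\[
\omega_p\big(e^{-k(\mathcal D-\delta)}\big)\ge\frac14,\qquad\omega_{\bar p}(4/M)\ge\frac18 .
\]
By Lemma~\ref{lem:lower}, $\Rdata$ stays away from zero if $R<\mathcal D-\delta$, and $\Rdes$ stays away from zero if $R<\mathcal I-2\delta$. As $\delta$ is arbitrarily small, the lower bounds follow.

\textbf{The case $h=\log J$.}
Let $\alpha\sim\Lambda$ and $X\sim\rho_\alpha$. Then $\E H(\Lambda)+\mathcal I(\Lambda)=H(\alpha)-I(\Lambda;\alpha\mid X)$. This equals $\log J$ only if $\alpha$ is uniform and is independent of $\Lambda$ given $X$. The law of $\alpha$ given $(\Lambda,X)$ is proportional to $\Lambda_\alpha\rho_\alpha(X)$, and its law given $X$ is proportional to $\rho_\alpha(X)$. Since the densities are positive, $\Lambda$ must be the uniform vector almost surely. This proves (iii).

Only the given-data lower bound remains. Here $\bar p=\bar\rho^{\otimes k}$. The single cell $C=\{\bar p\ge e^{k(\KL(\bar\rho)-\delta)}\}$ has volume at most $e^{-k(\KL(\bar\rho)-\delta)}$, and its $\bar p$-mass tends to one. By Jensen's inequality, its agreement probability also tends to one, and Lemma~\ref{lem:lower} completes the proof. \qed

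\begin{thebibliography}{99}

\bibitem{ABS} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62, 2015.

\bibitem{BeckmanMcKay} R. J. Beckman and M. D. McKay. Monte Carlo estimation under different distributions using the same simulation. \emph{Technometrics}, 29, 1987.

\bibitem{BehMorio} J. Beh and J. Morio. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.

\bibitem{BogdanovMossel} A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{BMR} H. Boucharif, J. Morio and P. Rochet. Importance sampling for Sobol' indices estimation. arXiv:2507.05958.

\bibitem{ChatterjeeDiaconis} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.

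\bibitem{Chen} S. Chen, J. de Dios Pont, J.-T. Hsieh, H.-Y. Huang, J. Lange and J. Li. Predicting quantum channels over general product distributions. arXiv:2409.03684.

\bibitem{CsiszarNarayan} I. Csisz\'ar and P. Narayan. Common randomness and secret key generation with a helper. \emph{IEEE Trans. Inform. Theory}, 46, 2000.

\bibitem{DBM} J. Demange-Chryst, F. Bachoc and J. Morio. Efficient estimation of multiple expectations with the same sample by adaptive importance sampling and control variates. arXiv:2212.00568.

\bibitem{FengSong} M. B. Feng and E. Song. Efficient nested simulation experiment design via the likelihood ratio method. arXiv:2008.13087.

\bibitem{GacsKorner} P. G\'acs and J. K\"orner. Common information is far less than mutual information. \emph{Problems Control Inform. Theory}, 2, 1973.

\bibitem{GGKL} F. Gamboa, P. Gremaud, T. Klein and A. Lagnoux. Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. \emph{Bernoulli}, 28, 2022.

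\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.}, 11, 2006.

\bibitem{HCP} H.-Y. Huang, S. Chen and J. Preskill. Learning to predict arbitrary quantum processes. \emph{PRX Quantum}, 4, 2023.

\bibitem{KLS} J. Kahn, N. Linial and A. Samorodnitsky. Inclusion--exclusion: exact and approximate. \emph{Combinatorica}, 16, 1996.

\bibitem{Lemaitre} P. Lema\^itre, E. Sergienko, A. Arnaud, N. Bousquet, F. Gamboa and B. Iooss. Density modification-based reliability sensitivity analysis. \emph{J. Stat. Comput. Simul.}, 85, 2015.

\bibitem{NadimpalliPatel} S. Nadimpalli and S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. \emph{Proc. STOC}, 2024.

\bibitem{Sobol} I. M. Sobol'. Sensitivity estimates for nonlinear mathematical models. \emph{Math. Model. Comput. Exp.}, 1, 1993.

\bibitem{TyagiWatanabe} H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

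\bibitem{Wei} P. Wei, J. Song, S. Bi, M. Broggi, M. Beer, Z. Lu and Z. Yue. Non-intrusive stochastic analysis with parameterized imprecise probability models: I. Performance estimation. \emph{Mech. Syst. Signal Process.}, 124, 2019.

\bibitem{WynerZiv} A. D. Wyner and J. Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. \emph{IEEE Trans. Inform. Theory}, 19, 1973.

\end{thebibliography}

\end{document}
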